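# Simulating a Perfect Evaluator in Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed dueling bandits whose evaluators reverse the outcome of a comparison with an unknown probability. An adaptive adversary may choose this probability anew in every round. We give a black-box reduction that runs any dueling bandits algorithm on such feedback, by supplying it with answers that are statistically indistinguishable from those of a perfect evaluator. The reduction applies to every regret that is a sum of nonnegative per-round costs. Let $R^*(n)$ be the minimax regret with a perfect evaluator, and suppose that the feedback carries information at rate $\Gamma$ once the $T$ rounds are split into $L$ pieces. Without knowing $\Gamma$ or $L$, our algorithm has regret $\tilde O\big((R^*(\lceil\Gamma T\rceil)+K^2+L)/\Gamma\big)$. For every such objective, the leading term is necessary even when the bias is constant and known. The algorithm needs one known clear preference, which can be obtained from an honest majority in an initial period. As one consequence, Condorcet regret remains polylogarithmic in $T$ when attackers cast up to 49% of the votes in every prefix, at times of their own choosing.

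## 1 Introduction

### 1.1 Motivation and Background

In dueling bandits [2], an agent learns from pairwise comparisons. Tang, Zhou and Huang [1] considered evaluators who report the true outcome with probability $\eta_m$ and the opposite outcome otherwise. They observed that a known attacker is as useful as an honest evaluator. They also found experimentally that correcting for bias improves several existing algorithms.

Three questions remain after their work. Their bound for unknown bias contains an error term that is not shown to vanish. Their plug-in versions of other algorithms have no guarantee. Finally, each bias is fixed over time, which they list as their first limitation. We address these questions together and use no result of [1]. (The $\sqrt T$ rate stated there for average Borda regret cannot hold for all matrices, since the $\Omega(K^{1/3}T^{2/3})$ lower bound of [3] uses fixed matrices and a perfect evaluator.)

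Existing robustness results do not settle the problem. Bounds for corrupted preferences [4–7] allow pair-dependent corruption, but grow at least linearly with its total amount, which is $\Theta(T)$ here. Adversarial and non-stationary methods [3, 8] compete with the winner of the reported preferences, which is the wrong arm when attackers dominate. Bandits with adversarial scaling [9] have real-valued rewards and nonnegative scales. Resler and Mansour [10] obtain tight rates for adversarial bandits with a constant flip rate. Work on heterogeneous annotators [11, 12] learns reliabilities that do not change. The closest analogue of our goal is communication over a channel with an individual noise sequence [13].

### 1.2 Solution and Approach

We ask two questions.

Q1 Can every algorithm designed for a perfect evaluator be run under unknown, time-varying bias?

Q2 What is the smallest possible increase in regret?

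Q1 has three difficulties. (i) A bias that changes in every round cannot be estimated. We instead cancel it between two statistics collected over the same rounds. (ii) The adversary can withhold information just when the agent explores an expensive pair. We let an online learner decide when to explore, so that exploration is charged to information actually received. (iii) A black box needs independent answers, not estimates. We show that logarithmically many accurate, unbiased estimates can be turned into a whole batch of such answers. The same conversion gives the lower bound for Q2.

Our contributions are as follows.

- We simulate a perfect evaluator up to a rescaling of the preference matrix, and transfer regret guarantees through the simulation (Theorems 1 and 2).
- We prove that the resulting leading term is optimal up to logarithmic factors for every objective with nonnegative costs, including Borda, Condorcet and Copeland regret (Theorem 3).
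- We show that an honest majority is needed only initially. Afterwards, attackers may become the majority and their feedback is still used (Theorem 4).

We borrow several tools. The online learner combines the Prod update [14] with sleeping experts [15], and its role resembles prediction without loss [16]. Division by a geometric series comes from Bernoulli factories [17, 18], which were used for black-box reductions in [19]. Substituting fresh estimates into a power series is standard in exact simulation [20], as is rejection sampling in reductions between statistical problems [21]. Serving a base algorithm from buffers follows [22].

## 2 System Setup

There are $K\ge2$ arms, $M$ evaluators and $T\ge2$ rounds. Put $\ell=\lceil100\log(KMT)\rceil$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\ell$.

**Arm Model:** Arm $i$ beats arm $j$ with probability $p_{ij}=1-p_{ji}$. For a pair $e=(i,j)$, possibly with $i=j$, write $q_e=2p_{ij}-1$. Let $q_{\max}=\max_e|q_e|>0$. No transitivity is assumed.

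**Evaluator Bias Model:** In round $t$, the environment chooses an evaluator $m_t$ and a bias $\eta_t\in[0,1]$. It may use $q$ and the entire past, including the agent's past random choices. The agent sees $m_t$, selects a pair $e_t$ with fresh randomness, and receives $Y_t\in\{-1,1\}$ with conditional mean $b_tq_{e_t}$, where $b_t=2\eta_t-1$. The model of [1] is the case in which $\eta_t$ depends only on $m_t$. We write $\mathbb E_t$ for expectation given the past and $(m_t,b_t)$.

The instances $(q,b)$ and $(-q,-b)$ produce the same feedback, so one bit of side information is necessary. A *reference pair* is a pair $a$ with $q_a\ge q_{\max}/3$. Any pair with $p_{ij}\ge2/3$ qualifies. Section 3 assumes that a reference pair is known, though $q_a$ is not. Section 4 shows how to find one. We normalize by setting
$$d_e=q_e/q_a,\qquad z_t=q_ab_t .$$
Then $Y_t$ has mean $z_td_{e_t}$, with $d_a=1$, $|d_e|\le3$ and $|z_t|\le1$.

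**Definition 1** (Usable Information). *A piece is an interval of rounds, or the rounds of an interval in which one given evaluator arrives. Let*
$$I_L(t)=\max\sum_J\frac1{|J|}\Big(\sum_{s\in J}z_s\Big)^2,$$
*where the maximum is over partitions of $\{1,\dots,t\}$ into at most $L$ nonempty pieces $J$. For $0<\Gamma\le1$ and $L\ge1$, the environment is $(\Gamma,L)$-informative if $I_L(t)\ge\Gamma t-L$ for all $t\le T$.*

The bias may vary arbitrarily inside a piece. The two main examples are the following.

- If $\sum_{s\le t}b_s\ge\mu t$ for all $t$, where $\mu>0$, we can take $L=1$ and $\Gamma=q_a^2\mu^2$.
- If the evaluators change their individual biases $S$ times in total, then $I_{M+S}(t)=q_a^2\sum_{s\le t}(2\eta_s-1)^2$ for every arrival order. Attackers count as much as honest evaluators.

**Arm Selection and Regret:** Each pair has an unobserved cost $c(e)\in[0,1]$, which may depend on $d$ in any way. The regret is
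$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^Tc(e_t).$$
Average and weak regret for the Borda or Condorcet winner have this form after division by $3q_a$. Copeland regret has it directly.

In a *clean run*, each request $e$ receives a fresh answer in $\{-1,1\}$ with mean $\lambda d_e$, for a fixed unknown $\lambda\in[1/9,1/7]$. This is a perfect evaluator for a positive multiple of $q$, so all winners and rankings are preserved.

## 3 Known Reference Case

The reduction takes base algorithms $\mathcal A_n$, where $\mathcal A_n$ makes $n$ requests. It also takes a *budget* $\beta(n)\in[1,n]$. We require that $\beta(n)$ be nondecreasing, that $\beta(n)/n$ be nonincreasing, and that $\mathcal A_n$ never request more than $\beta(n)$ distinct pairs. The choice $\beta(n)=\min\{n,K^2\}$ is always allowed.

### 3.1 Evaluator Simulation Algorithm

The algorithm works in *stages*. A stage tries to complete a fresh run of $\mathcal A_n$ within $\tau$ rounds. When it is not collecting data, it plays from a *fallback* distribution over pairs. Set
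$$\alpha=\frac{\beta(n)}{2n},\qquad\Lambda=10^7\ell^2,\qquad\mathcal U=\{0,\pm u_0,\pm2u_0,\pm4u_0,\dots,\pm1\},$$
where $u_0$ is the largest integer power of two with $u_0^2\le\min\{1,n/\tau\}$.

Appendix A lists the concentration inequalities used in the analysis. We write $\zeta$ for the first round at whose end one of them fails. That appendix shows $\Pr(\zeta\le T)\le e^{-\ell/2}$.

**1) Feedback Weighting:** An *expert* is a triple $(s,G,u)$, where $s\le T$, $u\in\mathcal U$, and $G$ is a single evaluator or the set of all evaluators. It is *awake* in round $t$ if $t\ge s$ and $m_t\in G$. All experts have mass $1$ at the start of a stage. In round $t$, the agent draws an awake expert in proportion to its mass and calls its third coordinate $U_t$. Let $\bar u_t=\mathbb E_tU_t$ and $v_t=\mathbb E_tU_t^2$, which the agent can compute.

Independently, with probability $\alpha$, the round is a *probe*, indicated by $\chi_t=1$. The agent then plays $a$ and multiplies the mass of each awake expert $(s,G,u)$ by
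$$1+\tfrac1{16}\big[(uY_t-u^2)-(\bar u_tY_t-v_t)\big].\tag{1}$$

Data are collected in *blocks*. A block is specified by items $(f_i,s_i)$, each a pair with a positive sample size. Its *size* is $W=\Lambda/\alpha+\sum_is_i$. In a round that is not a probe and has $U_t\ne0$, the agent selects item $i$ with probability $s_i/W$ and plays $f_i$. In all remaining rounds it plays from the fallback. The block ends when $\alpha^{-1}\sum_t\chi_t\bar u_tY_t$, summed over its rounds, first reaches or exceeds $W$. Its outputs are
$$X_i=\frac1{(1-\alpha)s_i}\sum_{t:\ i\text{ selected}}U_tY_t .$$

**Lemma 1** (Feedback Weights). *The following hold before $\zeta$.*

*(a) Every piece $J$ inside a stage satisfies*
$$\frac1{|J|}\Big(\sum_{J}z_t\Big)^2\le16\sum_J\bar u_tz_t+\frac{832\,\ell}\alpha+64u_0^2|J|.$$

*(b) At all times in a block, the sums over its rounds satisfy $\sum\bar u_tz_t\le1.01W$ and $\sum v_t\le5W$. At its completion, $\sum\bar u_tz_t\ge0.99W$.*

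*(c) Over a block, the conditional probabilities of selecting item $i$ sum to at most $20s_i\tau/n$.*

The proof is in Appendix B. Part (c) holds however long the adversary prolongs the block.

**2) Arm Performance Estimation:** Suppose that $h$ answers are needed for pair $e$. The agent first runs a *pilot* block with the single item $(e,\Lambda h)$ and output $X$. It records the triple $(e,h,g)$, where $g=X\mathbf 1\{|X|\ge h^{-1/2}\}$.

A pilot has an unknown scale error of up to one percent. To remove it, each stage fixes a *ruler*, which is a list of triples $(f_i,h_i,g_i)$. The ruler consists of $(a,\beta(n),1)$ and a stored list of triples recorded in an earlier stage. Define
$$\Phi=\sum_ih_ig_i^2,\qquad\gamma=\frac1\Phi\sum_ih_ig_id_{f_i},\qquad\lambda=\frac1{8\gamma}.$$
The agent knows $\Phi$ but not $\gamma$ or $\lambda$. Using only $a$ as the ruler could cost linear regret. The stored list lets the agent calibrate on pairs that the base algorithm was itself willing to play.

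Put $\kappa=\Lambda(1+hg^2)/\Phi$. One *estimate* uses $\ell$ consecutive blocks, each with the items $(e,\Lambda h)$ and $(f_i,\kappa h_i)_i$. In block $j$, let $X^{(j)}$ be the output of the first item. Let $Z^{(j)}=\Phi^{-1}\sum_ih_ig_iX_i$, computed from the ruler items. The estimate is
$$\hat\theta=\frac18\sum_{j=1}^\ell\rho_jX^{(j)},\qquad\rho_1=1,\quad\rho_{j+1}=\rho_j(1-Z^{(j)}).\tag{2}$$
Each block corrects the scale error left by the previous ones.

**Lemma 2** (Arm Performance Estimator). *In a stage begun before $\zeta$, we have $\lambda\in[1/9,1/7]$. For each estimate begun before $\zeta$, there is a random variable $\tilde\theta$, determined when the estimate is completed or interrupted, such that*
$$|\tilde\theta-\lambda d_e|\le\frac1{48\sqrt{h\ell}},\qquad\big|\mathbb E[\tilde\theta\mid\text{history at its start}]-\lambda d_e\big|\le e^{-\ell}.$$
*If the estimate is completed before $\zeta$, then $\tilde\theta=\hat\theta$.*

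The proof is in Appendix C. The same $\lambda$ applies to every pair throughout the stage.

**3) Sample Generation:** The next lemma, proved in Appendix D, turns estimates into answers.

**Lemma 3** (Samples from Estimates). *There is a randomized map from $(\theta_0,\dots,\theta_\ell)$ to $\{-1,1\}^h$, computable with $O(h\ell)$ expected arithmetic operations, with the following property. Let $|\theta|\le1/2$, and let $(\theta_i)$ be adapted to a filtration $(\mathcal F_i)$. Suppose that*
$$|\theta_i-\theta|\le\frac1{48\sqrt{h\ell}}\ \ (i\ge0),\qquad\big|\mathbb E[\theta_i\mid\mathcal F_{i-1}]-\theta\big|\le\delta\ \ (i\ge1).$$
*Then the law of the output is within total variation $\sqrt h\,\delta+4e^{-\ell}$ of $h$ independent signs with mean $\theta$.*

**4) Algorithm Details:** Initially $n=\tau=1$, the fallback is $a$, and the stored list is empty. Each stage starts $\mathcal A_n$ afresh, with an empty buffer for each pair. Requests are answered from the buffers, which uses no rounds. If the $h$-th request for a pair $e$ finds its buffer empty, the agent performs a *refill*:

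1. Run the pilot and record $(e,h,g)$.
2. If the triples recorded in this stage have $\sum hg^2>2\Phi$, end the stage by *overflow*.
3. Otherwise compute $\ell+1$ estimates by (2), apply Lemma 3, and place the $h$ answers in the buffer.

A stage ends in the first of the following ways to occur.

- **Success:** $\mathcal A_n$ has received $n$ answers. The fallback becomes uniform over its $n$ requests, and $n$ is doubled.
- **Overflow:** the triples recorded in this stage replace the stored list.
- **Timeout:** $\tau$ rounds have been used. Then $\tau$ is doubled.

The algorithm uses neither $\Gamma$ nor $L$, and its computational overhead is polynomial.

### 3.2 Regret Analysis

Our first theorem makes no assumption on the bias sequence.

**Theorem 1** (Simulation). *At most $\ell$ stages begin before $\zeta$. Consider such a stage $k$, with parameters $n$ and $\tau$.*

*(a) The run of $\mathcal A_n$ before $\zeta$ is a prefix of a transcript of length $n$. Given the history at the start of the stage, the law of this transcript is within total variation $e^{-\ell/2}$ of a clean run. Let $H_k$ denote its total cost.*

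*(b) For each round $t<\zeta$ of the stage and each $L$, we have $I_L(t)\le O(\ell^6)\,n\,(1+L/\beta(n))$.*

*(c) Over the rounds $t<\zeta$ of the stage,*
$$\sum_t\mathbb E_tc(e_t)\le O(\ell^5)\,\frac\tau n\Big(\beta(n)+\sum_{k'\le k}H_{k'}\Big).$$

Part (b) says that the simulated runs must grow as usable information accumulates. The proof is in Appendix E, and the next two results are proved in Appendix F.

**Theorem 2** (Regret of the Simulation Algorithm). *Suppose that, for the true $d$ and every $\lambda\in[1/9,1/7]$, a clean run of $\mathcal A_n$ has expected cost at most $R(n)$. In every $(\Gamma,L)$-informative environment,*
$$\mathrm{Reg}(T)\le O(\ell^{13})\max_{n\le T}\ \big(R(n)+\beta(n)\big)\min\Big\{\frac Tn,\ \frac{1+L/\beta(n)}\Gamma\Big\}.\tag{3}$$
*If the environment is informative only with probability $1-\delta$, add $\delta T$.*

**Corollary 1** (Worst-Case and Instance-Dependent Regret).

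*(a) If $R\le\beta$, then $\mathrm{Reg}(T)=\tilde O\big((\beta(\lceil\Gamma T\rceil)+L)/\Gamma\big)$.*

*(b) If $R(n)\le R_0$ for $n\le T$, and $\beta(n)=\min\{n,\beta_0\}$ with $\beta_0\ge K^2$, then $\mathrm{Reg}(T)=\tilde O\big((R_0+\beta_0)(1+L/\beta_0)/\Gamma\big)$. The agent need not know $R_0$.*

### 3.3 Optimality

Fix any set $\mathcal D$ of normalized matrices with reference pair $a$, and any cost function for each $d\in\mathcal D$. Let $R^*(n)$ be the minimax expected cost of a clean run of length $n$, over $d\in\mathcal D$ and $\lambda\in[1/9,1/7]$. Let $V$ be the minimax regret over all $q$ with $q_a>0$ and $q/q_a\in\mathcal D$, and all $(\Gamma,L)$-informative environments.

**Theorem 3** (Minimax Regret). *Let $\Gamma\le1/81$ and $N=\lceil\Gamma T\rceil$. Then*
$$\frac{R^*(N)}{O(\ell^4)\,\Gamma}-\frac{K^2}\Gamma\ \le\ V\ \le\ O(\ell^{13})\,\frac{R^*(N)+K^2+L}\Gamma .$$
*One algorithm attains the upper bound for all $\Gamma$ and $L$. The lower bound holds even for a single evaluator with a known constant bias. Moreover, $V\ge R^*(1)\min\{T,\lfloor L/\Gamma\rfloor\}$ for $L\ge2$.*

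The proof is in Appendix G. In particular, suppose that an uninformed choice has constant cost, so $R^*(1)=\Omega(1)$, and that $L\le\Gamma T$. Then
$$V+\frac{K^2}\Gamma=\tilde\Theta\Big(\frac{R^*(N)+K^2+L}\Gamma\Big).$$

## 4 Unknown Reference Case

We now replace the known reference pair by an honest majority. For an unknown $\mu>0$, consider the condition
$$B_t:=\sum_{s\le t}b_s\ \ge\ \mu t-\sqrt{\ell t}.\tag{4}$$
The last term leaves room for random arrivals.

The agent first plays uniformly random ordered pairs and maintains $C_e(t)=\sum_{s\le t}Y_s\mathbf 1\{e_s=e\}$. It stops this search when
$$\max_e|C_e(t)|\ge2r_t,\qquad r_t=2\sqrt{\ell t}/K+2\ell .$$
It takes a maximizing pair as $a$, reversed if $C_e(t)<0$, and then runs the algorithm of Section 3.

**Theorem 4** (An Initial Honest Majority Suffices). *Let $t_0=\lceil600K^2\ell/(\mu q_{\max})^2\rceil$, and suppose that (4) holds for $t\le\min\{t_0,T\}$. With probability at least $1-e^{-\ell/2}$, the search uses fewer than $t_0$ rounds and any pair it returns is a reference pair. If (4) holds for all $t\le T$, then on the same event the remaining rounds are $(\mu^2q_{\max}^2/18,\ O(K^2\ell))$-informative.*

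The proof is in Appendix H. After the search, Theorem 2 requires only that the remaining rounds be informative. Definition 1 does not depend on which side holds the majority.

## 5 Applications

**Borda Regret:** Let $\mathcal A_n$ compare $\min\{n,\lceil K^{1/3}n^{2/3}\rceil\}$ uniformly random pairs and then play the empirical Borda winner against itself. Its number of distinct pairs is $O(K^{1/3}n^{2/3})$, and by Bernstein's inequality its clean cost is $\tilde O(K^{1/3}n^{2/3})$. Corollary 1(a) gives average, and hence weak, Borda regret
$$\tilde O\big((K/\Gamma)^{1/3}T^{2/3}+L/\Gamma\big).$$
In the model of [1] with uniform arrivals, we can take $\Gamma=\frac{q_a^2}{2M}\sum_m(2\eta_m-1)^2$ and $L=M+O(\ell)$, with high probability.

**Condorcet Regret:** Let $i^*$ be a Condorcet winner and $\Delta_i=p_{i^*i}-1/2$. With a perfect evaluator, the algorithm of Saha and Gaillard [5] has regret $O\big(\min\{\sqrt{Kn},\sum_{i\ne i^*}\log(2n)/\Delta_i\}\big)$. Corollary 1(a) therefore gives $\tilde O\big(\sqrt{KT/\Gamma}+(K^2+L)/\Gamma\big)$.

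Now suppose only that (4) holds throughout. Combine Theorem 4 with (3) for $\beta(n)=\min\{n,K^2\}$. The clean gaps are $\lambda\Delta_i/q_a$, and multiplying by $3q_a$ restores the original units. The Condorcet regret is then
$$\tilde O\Big(\min\Big\{\frac{\sqrt{KT}}\mu,\ \frac1{\mu^2}\sum_{i\ne i^*}\frac1{\Delta_i}\Big\}+\frac{K^2}{\mu^2q_{\max}}\Big).$$
This needs no reference pair, no evaluator identities and no knowledge of $\mu$. The example in the abstract is $\mu=0.02$.

**Identification and Ranking:** Suppose that each $\mathcal A_n$ gives a wrong output with probability at most $\delta$ in a clean run. By Theorem 1(a), the probability that any simulated run gives a wrong output is at most $\ell\delta+(\ell+1)e^{-\ell/2}$.

## 6 Conclusion and Limitations

Unknown, adversarially varying bias costs no more than a known constant bias with the same information rate, up to logarithmic factors and an additive $(K^2+L)/\Gamma$. One reduction establishes this for all objectives with nonnegative costs.

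The result has four limitations. First, the constants and logarithmic factors are large, and we make no claim of practical efficiency. Second, we do not know whether the $K^2$ term can always be removed. Third, regrets with negative per-round terms are not covered, and a parametric base algorithm must tolerate the rescaling of $q$. Fourth, the bias may not depend on the pair selected in the current round.

## Appendix A Concentration Inequalities

Let $(x_t)$ be adapted, with $\epsilon|x_t|\le1$ for some $\epsilon>0$ fixed when the sequence starts. With probability at least $1-2e^{-\ell}$, for all $t$,
$$\Big|\sum_{s\le t}(x_s-\mathbb E_sx_s)\Big|\le\epsilon\sum_{s\le t}\mathbb E_sx_s^2+\frac\ell\epsilon.\tag{5}$$
This standard bound follows from $\mathbb E_te^{\pm\epsilon x_t}\le\exp(\pm\epsilon\mathbb E_tx_t+\epsilon^2\mathbb E_tx_t^2)$ and the maximal inequality for nonnegative supermartingales. We use the following instances.

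| | One for each | Increments $x_t$ | $\epsilon$ |
|---|---|---|---|
| C1 | stage and expert | $\chi_t[(u-\bar u_t)Y_t-\frac32u^2+\frac12v_t]$, when awake | $1/36$ |
| C2 | block | $\chi_t\bar u_tY_t$ | $1/1000$ |
| C3 | pilot | those of $X$ | $\sqrt{\ell\Lambda h}$ |
| C4 | block of an estimate | those of $Z^{(j)}$ | $\sqrt{\ell\Lambda}$ |
| C5 | estimate | those of $D=\sum_j\rho_j(X^{(j)}/8-\lambda d_eZ^{(j)})$ | $\sqrt{\ell\Lambda h}$ |

Let $\zeta$ be the first round at whose end an instance fails. Appendices B and C show that $\epsilon|x_t|\le1$ whenever no instance failed before round $t$. Hence (5) applies to $x_t\mathbf 1\{t\le\zeta\}$. There are at most $T$ stages, $T$ blocks and $8MT^2$ experts per stage. A union bound gives $\Pr(\zeta\le T)\le e^{-\ell/2}$.

## Appendix B Proof for Lemma 1

Update (1) preserves the total mass, which is at most $e^\ell$. The bracket in (1) has absolute value at most $4$ and square at most $8(u^2+v_t)$. Fix a piece $J$ and $u\in\mathcal U$. Take the expert with value $u$ that, up to the end of $J$, is awake exactly on $J$. Applying $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, to its mass gives
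$$\sum_J\chi_t\big[(u-\bar u_t)Y_t-\tfrac32u^2+\tfrac12v_t\big]\le16\ell .$$
Each summand is at most $\chi_t(\frac52|u|+\frac32\sqrt{v_t})\le4$ in absolute value. Its conditional second moment is therefore at most $9\alpha(u^2+v_t)$. A probe has mean $z_t$, so C1 yields
$$\sum_J(uz_t-2u^2)+\frac14\sum_Jv_t\ \le\ A:=\sum_J\bar u_tz_t+\frac{52\ell}\alpha.\tag{6}$$

**(a)** Taking $u=0$ shows that $A\ge0$. Let $x=|\sum_Jz_t|\le|J|$. If $x<8u_0|J|$, then $x^2/|J|\le64u_0^2|J|$. Otherwise some $u\in\mathcal U$ has the sign of $\sum_Jz_t$ and satisfies $x/(8|J|)<|u|\le x/(4|J|)$. For this $u$, (6) gives $x^2/(16|J|)\le A$.

**(b)** Let $J$ consist of the rounds of the block so far, and put $S=\sum_J\bar u_tz_t$. By (6) with $u=0$, we have $\sum_Jv_t\le4S+208\ell/\alpha$. The increments in C2 are bounded by $1$ and have second moment at most $\alpha v_t$. Thus
$$\Big|\alpha^{-1}\sum_J\chi_t\bar u_tY_t-S\Big|\le0.004S+1001\ell/\alpha .$$
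The first term inside the absolute value never exceeds $W+1/\alpha$, and it is at least $W$ at completion. Since $W\ge10^7\ell/\alpha$, all three claims follow.

**(c)** By (b) and $|\bar u_tz_t|\le1$, a completed block lasts at least $0.99W$ rounds. The pilots of a successful stage have total size at least $\Lambda n$, so that stage lasts at least $2n$ rounds. By induction over stages,
$$n\le\min\{\tau,T\},\qquad\tau\le2T\tag{7}$$
before $\zeta$. Hence $u_0^2\ge n/(4\tau)$. Item $i$ is selected with conditional probability at most $(v_t/u_0^2)(s_i/W)$. Summing and using $\sum v_t\le5W$ proves (c). ∎

## Appendix C Proof for Lemma 2

Let $x_{i,t}$ be the increment of a block output $X_i$. The environment fixes $z_t$ before the agent randomizes, so
$$\mathbb E_tx_{i,t}=d_{f_i}\frac{\bar u_tz_t}W,\qquad\mathbb E_tx_{i,t}^2\le\frac{2v_t}{s_iW},\qquad|x_{i,t}|\le\frac2{s_i}.\tag{8}$$
In each round, at most one item has a nonzero increment.

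**Pilots.** By (8), Lemma 1(b) and C3, a completed pilot satisfies
$$|X-d_e|\le0.01|d_e|+11\sqrt{\ell/(\Lambda h)}\le0.01\big(|d_e|+h^{-1/2}\big).$$
If $g\ne0$, this gives $d_e/g\in[0.97,1.03]$. If $g=0$, it gives $|d_e|\le1.03h^{-1/2}$. In both cases,
$$|g|\le4,\qquad hd_e^2\le2(1+hg^2).\tag{9}$$
The number $\gamma$ is a weighted average of the ratios $d_{f_i}/g_i$ with $g_i\ne0$. So $\gamma\in[0.97,1.03]$ and $\lambda\in[1/9,1/7]$.

**Ruler.** By (8), the increments of $Z^{(j)}$ have mean $\gamma\bar u_tz_t/W$, second moment at most $2v_t/(\kappa\Phi W)$, and absolute value at most $8/(\kappa\Phi)$. Since $\kappa\Phi\ge\Lambda$, C4 bounds their total deviation by $11\sqrt{\ell/\Lambda}\le0.01$. With Lemma 1(b), a completed block has $|Z^{(j)}-1|\le0.1$. Therefore $|\rho_j|\le10^{1-j}$.

**Cancellation.** Put $\theta=\lambda d_e$. The sum $\sum_{j\le\ell}\rho_jZ^{(j)}$ telescopes to $1-\rho_{\ell+1}$. A completed estimate thus equals
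$$\hat\theta=\theta+D-\theta\rho_{\ell+1}.$$
The coefficient $\rho_j$ is known when block $j$ starts. In that block, an increment of $D$ has conditional mean
$$\rho_j\Big(\frac{d_e}8-\theta\gamma\Big)\frac{\bar u_tz_t}W=0,$$
whatever the value of $z_t$. Hence $D$ is a martingale.

By (9), $\theta^2\le\kappa\Phi/(16\Lambda h)$. The increments of $D$ are therefore bounded by $2/(\Lambda\sqrt h)$. Their conditional second moments sum to at most
$$\sum_j10\rho_j^2\Big(\frac1{64\Lambda h}+\frac{\theta^2}{\kappa\Phi}\Big)\le\frac1{\Lambda h}.$$
So C5 gives $|D|\le2\sqrt{\ell/(\Lambda h)}$ before $\zeta$.

Stop $D$ at the earliest of the completion of the estimate, the end of the stage, round $\zeta$ and round $T$. Call the stopped value $D'$. It has conditional mean zero by optional stopping. Allowing for one last increment, $|D'|\le3\sqrt{\ell/(\Lambda h)}$. Define
$$\tilde\theta=\theta+D'-\theta\rho_{\ell+1}\mathbf 1\{\text{completed before }\zeta\}.$$
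The last term is at most $10^{-\ell}$ in absolute value. Since $h\le T$ by (7), both bounds follow. ∎

## Appendix D Proof for Lemma 3

Put $r=1/(6\sqrt{h\ell})$, $\xi=\theta-\theta_0$ and $\xi_i=\theta_i-\theta_0$. The hypotheses give $|\xi|,|\xi_i|\le r/4$ and $|\theta_0|\le0.51$. On inputs that violate $|\xi_i|\le r/4$ or $|\theta_0|\le0.51$, the map returns an arbitrary vector.

Condition on $\mathcal F_0$. Let $P_0$ be the law of $h$ independent signs $y_j$ with mean $\theta_0$. All norms below refer to $P_0$. Put $w_j=y_j/(1+\theta_0y_j)$. These variables are independent and centered, with variance at most $2$. They satisfy $|w_j|\le3$ and range over an interval of length at most $3$.

Let $\sigma_k$ be the $k$-th elementary symmetric polynomial in the $w_j$, with $\sigma_k=0$ for $k>h$. Its monomials are orthogonal, so $\|\sigma_k\|_2\le(2h)^{k/2}$. The desired law has density
$$F^*(y)=\prod_j(1+\xi w_j)=\sum_{k\ge0}\xi^k\sigma_k$$
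with respect to $P_0$. From its inputs, the map can compute
$$F(y)=\sum_{k=0}^\ell\xi_1\cdots\xi_k\,\sigma_k .$$

**The map.** Let $\mathcal G=\{|\sum_jw_j|\le3\sqrt{h\ell}\}$. Hoeffding's inequality gives $P_0(\mathcal G^c)\le2e^{-2\ell}$. For complex $x$, we have $|1+x|\le\exp(\operatorname{Re}x+|x|^2/2)$. So on $\mathcal G$, every complex $x$ with $|x|=r$ satisfies
$$\Big|\prod_j(1+xw_j)\Big|\le\exp\big(3r\sqrt{h\ell}+\tfrac92hr^2\big)\le2 .$$
Cauchy's estimate gives $|\sigma_k|\le2r^{-k}$, and hence $|F-1|\le2/3$ on $\mathcal G$.

The map draws $y\sim P_0$ and accepts it with probability $F(y)\mathbf 1_{\mathcal G}(y)/2$, repeating until acceptance. Each trial takes $O(h\ell)$ operations and succeeds with constant probability. Given the inputs, the output has density $\hat F=F\mathbf 1_{\mathcal G}/\|F\mathbf 1_{\mathcal G}\|_1$.

**The error.** Since $\sqrt{2h}\,r/4\le1/16$, we have $\|F\|_2\le2$. Also, $F$ has mean $1$ under $P_0$. By Cauchy–Schwarz,
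$$\|\hat F-F\|_1\le2\|F\mathbf 1_{\mathcal G^c}\|_1\le6e^{-\ell}.$$
Conditioning successively on $\mathcal F_{k-1},\dots,\mathcal F_0$ gives
$$\big|\mathbb E[\xi_1\cdots\xi_k\mid\mathcal F_0]-\xi^k\big|\le k\delta(r/4)^{k-1}.$$
Consequently,
$$\big\|\mathbb E[F\mid\mathcal F_0]-F^*\big\|_1\le\delta\sqrt{2h}\sum_{k\ge1}k16^{1-k}+\sum_{k>\ell}16^{-k}\le2\sqrt h\,\delta+e^{-\ell}.$$
The total variation distance is at most half the sum of these two $L^1$ bounds. ∎

## Appendix E Proof for Theorem 1

**Number of stages.** A pair requested $j$ times has refills of sizes $1,2,4,\dots$, each at most $j$, so their total is at most $2j$. A stage therefore has at most $\ell\beta(n)$ refills, with $\sum h\le2n$.

By (7), there are at most $\log_2T$ successes and $1+\log_2T$ timeouts. After an overflow, the value of $\sum hg^2$ over the stored list exceeds $2$ and has at least doubled. By (9), it never exceeds $32T$. There are thus at most $7+3\log_2T\le\ell$ stages.

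**(a)** Condition on the history at the start of the stage, which fixes $\lambda$. We extend the run to $n$ requests for the purpose of analysis. In each refill, replace every estimate begun before $\zeta$ by its version $\tilde\theta$ from Lemma 2. Replace every other estimate by $\lambda d_e$, including those needed after the stage has ended. The extended run agrees with the actual run until the stage ends or $\zeta$ occurs.

Given the history at the start of any refill, its inputs satisfy Lemma 3 with $\theta=\lambda d_e$ and $\delta=e^{-\ell}$, where $|\theta|\le3/7$. Its batch is thus conditionally within total variation $5\sqrt Te^{-\ell}$ of fresh independent answers. By convexity, this also holds given only the random seed of $\mathcal A_n$ and the earlier batches. These determine the pair and size of the next refill.

Couple the batches one at a time with exact ones. The total error is at most $5T^{3/2}e^{-\ell}\le e^{-\ell/2}$. With exact batches, unread buffer entries are independent of everything that $\mathcal A_n$ has seen, so its transcript is a clean run.

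**Total size of the blocks.** Since $\Phi\ge\beta(n)$, the refills that pass the overflow test satisfy
$$\sum\kappa\le\Lambda\,\frac{\ell\beta(n)+2\Phi}\Phi\le3\ell\Lambda .$$
Each refill has at most $3\ell^2$ blocks. The refills of stage $k$ have $\sum hc(e)\le2H_k$. The stored list comes from an earlier stage, so the ruler has
$$\sum_ih_i\le3n,\qquad\sum_ih_ic(f_i)\le\beta(n)+2\sum_{k'<k}H_{k'} .$$
Summing over the blocks begun in the stage, and using $\beta(n)/\alpha=2n$, gives
$$\sum W=O(\ell^5n),\qquad\sum_{\text{blocks}}\ \sum_{\text{items}}s_ic(f_i)\le O(\ell^5)\Big(\beta(n)+\sum_{k'\le k}H_{k'}\Big).\tag{10}$$

**(b)** Take a partition attaining $I_L(t)$ and split its pieces at stage boundaries. By Cauchy–Schwarz, this cannot decrease its value. Each stage then contains at most $L$ pieces, and its rounds are also partitioned by its blocks. By Lemma 1(a), Lemma 1(b) and (10), a stage with parameters $n',\tau'$ contributes at most
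$$O(\ell^5n')+O\big(\ell Ln'/\beta(n')\big)+64u_0^2\tau' .$$
The last term is at most $64n'$. Both $n'$ and $n'/\beta(n')$ are nondecreasing across stages. Summing over at most $\ell$ stages proves (b).

**(c)** Probes contribute at most $\alpha\tau\le\tau\beta(n)/n$. If $n=1$, the fallback contributes at most $\tau=\tau\beta(1)$. Otherwise it comes from a successful stage $k'$ with $n/2$ requests, and contributes at most $2\tau H_{k'}/n$. Lemma 1(c) and (10) bound the contribution of the selected items. ∎

## Appendix F Proof for Theorem 2 and Corollary 1

We bound the expectation of $\sum_t\mathbb E_tc(e_t)$. The event $\zeta\le T$ contributes at most $1$, and the event that the environment is not informative contributes at most $\delta T$. Assume that neither occurs.

Consider a stage with parameters $n$ and $\tau>1$. An earlier stage timed out at some round $t\ge\tau/2$. By Theorem 1(b),
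$$\Gamma\tau/2-L\le I_L(t)\le O(\ell^6)\,n\,(1+L/\beta(n)).$$
Using $L\le nL/\beta(n)$ and $\tau\le2T$, we obtain
$$\frac\tau n\le O(\ell^6)\,\omega(n),\qquad\omega(n):=\min\Big\{\frac Tn,\frac{1+L/\beta(n)}\Gamma\Big\}.$$
This also holds when $\tau=1$.

Let $n_k$ be the value of $n$ in stage $k$. Since $\omega$ is nonincreasing, Theorem 1(c) gives
$$\sum_t\mathbb E_tc(e_t)\le O(\ell^{12})\sum_k\omega(n_k)\big(\beta(n_k)+H_k\big).$$
The right side, summed over stages begun before $\zeta$, is nonnegative on every outcome. We may therefore take its unrestricted expectation. By Theorem 1(a), the expectation of $H_k$ given the start of stage $k$ is at most $R(n_k)+1$. There are at most $\ell$ such stages, which proves (3).

For Corollary 1(a), put $N=\lceil\Gamma T\rceil$. If $n\le N$, then $\beta(n)\omega(n)\le(\beta(N)+L)/\Gamma$. If $n>N$, then $\beta(n)\omega(n)\le T\beta(N)/N\le\beta(N)/\Gamma$.

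For Corollary 1(b), we may assume $R(n)\le\min\{n,R_0\}$. Then $R(n)/\beta(n)\le1+R_0/\beta_0$, so
$$\big(R(n)+\beta(n)\big)\big(1+L/\beta(n)\big)\le2(R_0+\beta_0)(1+L/\beta_0).\qquad∎$$

## Appendix G Proof for Theorem 3

**Upper bound.** Truncating a run shows that $R^*(n)$ is nondecreasing. Extending a run by a uniformly chosen earlier request shows that $R^*(n)/n$ is nonincreasing. Hence $\beta(n)=\min\{n,R^*(n)+K^2\}$ is a valid budget. Choose $\mathcal A_n$ with worst-case clean cost at most $\min\{n,R^*(n)+1\}$, and apply Corollary 1(a).

**First lower bound.** Consider $q=\lambda d$ with $d\in\mathcal D$ and $\lambda\in[1/9,1/7]$, and one evaluator with the known constant $b=9\sqrt\Gamma\le1$. Then $z_t\ge\sqrt\Gamma$, so the environment is $(\Gamma,L)$-informative. Let $\mathcal B$ have regret at most $V'$ on all these instances. We turn $\mathcal B$ into an algorithm for clean runs.

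Serve $\mathcal B$ from buffers with the same doubling rule as before. For a refill of size $h$ for pair $e$, form $\ell+1$ estimates and apply Lemma 3. Each estimate is $b$ times the average of $\lceil2\cdot48^2\ell^2b^2h\rceil$ fresh clean answers, and so has mean $\theta=b\lambda d_e$.

By Hoeffding's inequality, an estimate violates the accuracy requirement of Lemma 3 with probability at most $2e^{-\ell}$. Replacing it by $\theta$ on that event, for the analysis, creates a bias of at most $4e^{-\ell}$. The coupling of Appendix E now shows that the transcript of $\mathcal B$ is within total variation $e^{-\ell/2}$ of its law under bias $b$. Its total cost $H$ therefore has $\mathbb EH\le V'+1$.

There are at most $K^2\ell$ refills, and $\sum hc(e)\le2H$. The clean requests thus cost at most $O(\ell^4)(K^2+\Gamma H)$. Since $\sum h\ge T$, there are at least $N$ of them. Keeping only the first $N$ gives
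$$R^*(N)\le O(\ell^4)(K^2+\Gamma V').$$

**Second lower bound.** Let $q=d/9$ and $t'=\min\{T,\lfloor L/\Gamma\rfloor\}$. Set $b_t=0$ for $t\le t'$ and $b_t=9\sqrt\Gamma$ afterwards. Splitting at $t'$ shows that this environment is $(\Gamma,L)$-informative for $L\ge2$. The average law of the first $t'$ pairs does not depend on $d$. For some $d$, its expected cost is at least $R^*(1)$, up to an arbitrarily small error. Hence $V\ge t'R^*(1)$. ∎

## Appendix H Proof for Theorem 4

The increments of $C_e$ have mean $b_tq_e/K^2$ and second moment $1/K^2$. For each $e$ and $t$, apply (5) with $\epsilon=\min\{1,K\sqrt{\ell/t}\}$. With probability at least $1-e^{-\ell/2}$, throughout the search,
$$|C_e(t)-q_eB_t/K^2|\le r_t\quad\text{for all }e.\tag{11}$$
Assume this event.

**Duration.** In every round of the search, $\max_e|C_e(t)|\le2r_t+1$. Hence $q_{\max}|B_t|\le4K^2r_t$. If $t\ge K^2\ell$, then $r_t\le4\sqrt{\ell t}/K$. If $t<K^2\ell$, we use $|B_t|\le t$ instead. In both cases,
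$$q_{\max}^2B_t^2/t\le256K^2\ell.\tag{12}$$
Condition (4) implies $\mu^2t\le2B_t^2/t+2\ell$. Together with (12), this gives $\mu^2q_{\max}^2t<600K^2\ell$. So the search cannot reach round $t_0$.

**Correctness.** Suppose that the search stops in round $t_1$ with maximizer $e$. Put $x=|C_e(t_1)|\ge2r_{t_1}$. By (11), $q_eB_{t_1}$ has the sign of $C_e(t_1)$, and
$$|q_eB_{t_1}|\ge K^2x/2,\qquad q_{\max}|B_{t_1}|\le3K^2x/2 .$$
Thus $|q_e|\ge q_{\max}/3$. Moreover, $|B_{t_1}|\ge K^2r_{t_1}>\sqrt{\ell t_1}$, so (4) forces $B_{t_1}>0$. The returned pair is therefore correctly oriented.

**Remaining rounds.** Suppose that (4) holds for all $t\le T$. For $t>t_1$, Cauchy–Schwarz and (12) give
$$q_a^2\frac{(B_t-B_{t_1})^2}{t-t_1}\ \ge\ q_a^2\Big(\frac{B_t^2}t-\frac{B_{t_1}^2}{t_1}\Big)\ \ge\ \frac{\mu^2q_{\max}^2}{18}(t-t_1)-257K^2\ell .$$
The left side is the usable information of the remaining rounds with a single piece. ∎
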